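# Bounds Propagation with Learning Solves Linear Programs in Polynomial Time after a Small Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dlask and Werner bound a linear program by propagating its complementary slackness conditions and turning each conflict into a dual-improving step. Their method can stop far from the optimum. We show that, with a reformulation and a learning rule, it solves linear programming in polynomial time. The reformulation attaches to each bounded variable a short chain of inequalities and slightly perturbs the objective. The chain lets bounds propagation read the value of a reduced cost, rather than only its sign. Every fixed point is then nearly optimal for a right-hand side whose error is exponentially small in the length of the chain. The learning rule applies when a phase of capacity scaling takes too long: it adds the combination of equations accumulated during that phase as a new equation, and restarts. With cost scaling, a splitting of the variables, and specified tolerances and step sizes, the resulting algorithm has polynomial bit complexity. It solves no linear system and performs no pivoting or projection. The degree of the polynomial is high and the learned equations may be dense. For totally unimodular matrices with integer right-hand sides, learning is unnecessary and nearly linear space suffices.

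## 1. Introduction

Large LP relaxations are often handled by methods that improve a dual solution through local reasoning. Dlask and Werner (2024) gave a general form of such methods, which includes the Virtual Arc Consistency algorithm (Cooper et al., 2010). Constraint propagation is run on the complementary slackness conditions of the current dual solution. If it finds a contradiction, the derivation yields a Farkas certificate, and the dual solution moves along this certificate. Otherwise, the method stops.

The point where it stops need not be optimal. Optimality is known for special classes, such as the relaxation of Weighted Max-2SAT (Dlask & Werner, 2022, 2024). The convergence rate of Voráček and Werner (2024) for related message-passing methods likewise concerns a fixed point, not the optimum. Dlask and Werner (2024) leave open which linear programs propagate well (their Section 7) and whether improving directions can be built in better ways (their Section 5.2).

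There is reason for pessimism. An encoding on which unit propagation detects the absence of a perfect matching gives a monotone circuit for matching (Bessiere, Katsirelos, Narodytska, & Walsh, 2009). Such circuits have size $2^{n^{\Omega(1)}}$ (Cavalar et al., 2025; Rao, 2026). Making propagation refutation complete therefore looks hopeless even for the assignment problem.

In this article, we show that refutation completeness is not needed. We consider feasible programs with equality constraints and bounded variables, to which general linear programming reduces. Our results are as follows:

- After a reformulation with $O(k)$ additional non-zeros per variable and an arbitrarily small perturbation of the objective, every fixed point is nearly optimal for a right-hand side with relative error $2^{1-k}$. Once $k$ exceeds a number that depends only on the constraints, every fixed point is nearly optimal for the given right-hand side (Theorem 1).
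- For totally unimodular matrices and integer right-hand sides, cost scaling reaches any accuracy in polynomially many iterations while storing a nearly linear number of values (Corollary 1).
- With learning and a splitting of the variables, the method runs in polynomial time for arbitrary integer data (Theorem 2). This is our main result. The same algorithm without learning can take exponential time (Example 2).

The closest propagation-based algorithm for general linear inequalities is that of Korovin and Voronkov (2011). It also learns from conflicts, but its worst-case running time is exponential (Cheung, 2020). Dual descent driven by approximate complementary slackness goes back at least to Tseng and Bertsekas (1987). To our knowledge, no polynomial bound was known for solving general linear programs by bounds propagation with conflict learning.

We use several known ideas. The chains are a form of the folding construction of Ben-Tal and Nemirovski (2001) and of the sawtooth approximation of the square (Yarotsky, 2017). They act as a quadratic regularizer (Mangasarian & Meyer, 1979), and splitting the variables makes this regularizer resemble the logarithmic terms of interior point methods (Karmarkar, 1984). Learning from conflicts comes from SAT solving (Marques-Silva & Sakallah, 1999). Seen in the dual space, our learned equations are the pattern directions of Hooke and Jeeves (1961) and Powell (1964).

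Our volume argument is related to barycentric spanners (Awerbuch & Kleinberg, 2008) and to rescaling algorithms (Dunagan & Vempala, 2008; Chubanov, 2015), particularly the rescaled coordinate descent of Dadush, Végh, and Zambelli (2016). Those algorithms respond to slow progress by transforming the space. Ours only remembers a sum of the steps it has made.

## 2. Bounding Linear Programs by Propagation

We consider the linear program

$$\mathrm{OPT}=\max\{\,c^Tx \mid Ax=b,\ x\in[-1,1]^n\,\} \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ and columns $A_j$. Throughout, we assume that (1) is feasible and $A$ has rank $m$. General rational linear programming reduces to this case in polynomial time, using slack variables, artificial variables and bounds on basic solutions (Schrijver, 1998). Every $y\in\mathbb R^m$ gives the upper bound

$$U(y)=b^Ty+\|c-A^Ty\|_1\ \ge\ \mathrm{OPT},$$

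and $\min U=\mathrm{OPT}$ by duality.

Let us recall the scheme of Dlask and Werner (2024, Section 4), which we will apply to reformulations of (1). Fix a dual-feasible solution and a threshold $\theta\ge0$. The *$\theta$-slackness system* consists of the primal constraints, with every inequality whose multiplier exceeds $\theta$ turned into an equality. For $\theta=0$, these are the complementary slackness conditions. Lowering $\theta$ gradually is called *capacity scaling*.

*Bounds propagation* derives a bound on a variable from one constraint and the bounds on its other variables. Each derived bound is a linear combination of constraints. The coefficients form its *cause vector*, and they may be negative only on equalities.

If a lower bound exceeds the upper bound on the same variable, the sum of their cause vectors derives $0\le -v$ for some $v>0$. This sum is a *certificate*. Adding $\alpha>0$ times the certificate to the dual solution preserves the dual equations and lowers the dual objective by $\alpha v$. The step is feasible if no multiplier of an inequality becomes negative. One such step is an *iteration*. A *$\theta$-fixed point* is a dual-feasible solution whose $\theta$-slackness system cannot be refuted by bounds propagation.

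## 3. Mirrors

The $\theta$-slackness system depends only on which multipliers exceed $\theta$. We now describe a gadget in which this information spells out the digits of a reduced cost.

### 3.1 Construction

Let $h_i=2^{-i}$ and fix a depth $k\ge1$. Given equations $B\xi=d$ and an objective $f^T\xi$, the *mirrored program* is

$$\begin{aligned}
\max\ \ f^T\xi-\sum_j\sum_{i=1}^{k-1}h_it_{j,i}&\\
B\xi&=d && y\in\mathbb R^m\\
t_{j,i-1}-t_{j,i}&\le h_i && p_{j,i}\ge0 &&\forall j,\ i=1,\dots,k\\
-t_{j,i-1}-t_{j,i}&\le h_i && q_{j,i}\ge0 &&\forall j,\ i=1,\dots,k
\end{aligned}\tag{2}$$

where $t_{j,0}$ stands for $\xi_j$ and $t_{j,k}$ for the constant $0$. The dual variables are written on the right. The inequalities with index $j$ form the *mirror* of $\xi_j$, and $i$ is their *level*. We omit $j$ when discussing one mirror.

A mirror says that $|t_{i-1}|\le t_i+h_i$ for all $i$. This implies $|t_0|\le1-h_k$. Conversely, every such $t_0$ is feasible with $t_i=h_i-h_k$ for $i\ge1$.

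The dual of (2) minimizes $d^Ty+\sum_{j,i}h_i(p_{j,i}+q_{j,i})$. For the mirror of $\xi_j$, put

$$g_0=f_j-(B^Ty)_j,\qquad g_i=p_i+q_i-h_i\quad(i=1,\dots,k).$$

Then the dual equations read

$$p_i-q_i=g_{i-1}\qquad(i=1,\dots,k).\tag{3}$$

Every $y$ extends to a dual-feasible solution by setting $p_i=\max\{g_{i-1},0\}$ and $q_i=\max\{-g_{i-1},0\}$ for $i=1,\dots,k$ in turn. We call these the *folded* multipliers.

### 3.2 Propagation in a Mirror

Start from $l_k=u_k=0$. For $i=k,\dots,1$, bounds propagation derives $l_{i-1}\le t_{i-1}\le u_{i-1}$ from the $\theta$-slackness system, where

$$u_{i-1}=\begin{cases}u_i+h_i&\text{if }q_i\le\theta,\\-(l_i+h_i)&\text{if }q_i>\theta,\end{cases}\qquad
l_{i-1}=\begin{cases}-(u_i+h_i)&\text{if }p_i\le\theta,\\ l_i+h_i&\text{if }p_i>\theta.\end{cases}\tag{4}$$

The first case of each formula uses an inequality of the mirror. The second uses an equality in the reverse direction. Call $p_i$ and $q_i$ *partners*. The cause vectors then have the following property:

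(∗) The cause vector of $l_i$ or $u_i$ has exactly one non-zero entry on each of the levels $i+1,\dots,k$, and no others. This entry is either $-1$, on a multiplier greater than $\theta$, or $+1$, on a multiplier whose partner is at most $\theta$.

**Example 1.** *Let $k=3$, $\theta=0$ and $g_0=0.3$. The non-zero folded multipliers are $p_1=0.3$, $q_2=0.2$ and $q_3=0.05$. Rule (4) fixes $t_2=-\frac18$, then $t_1=-\frac18$, and finally $t_0=\frac38$. Propagation has recovered $g_0$ to within $h_3$ from the support of the multipliers alone.*

A mirror is *clean* (at threshold $\theta$) if $\min\{p_i,q_i\}\le\theta$ on every level. It is *saturated* if $|g_0|\ge2$. Let $\pi_i(z)$ be the point of $[-h_i,h_i]$ nearest to $z$, and write $\pi=\pi_0$.

**Proposition 1.** *Consider a mirror with dual-feasible multipliers.*

*(a) If it is not clean, then (4) finds a contradiction. If $\theta>0$ and the mirror is clean at threshold $2\theta$, then at most $2k$ iterations make it clean at threshold $\theta$, without changing $y$.*

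*(b) If it is clean, then $l_0\le u_0$, and both bounds are within $2k\theta+h_k$ of $\pi(g_0)$.*

*(c) If it is clean and saturated and $\theta<1$, then $l_0=u_0=(1-h_k)\pi(g_0)$. Moreover, every multiplier greater than $\theta$ is at least $|g_0|/2$.*

*Proof.* Backward induction in (4) gives $|l_i|,|u_i|\le h_i-h_k$. Hence $l_i+h_i$ and $u_i+h_i$ are positive.

(a) Let $i$ be the largest level with $p_i,q_i>\theta$. Then $l_{i-1}=l_i+h_i>0>u_{i-1}$, a contradiction. The certificate is $-1$ on both $p_i$ and $q_i$, plus twice the cause vector of $l_i$. By (∗), the step of size $\theta/2$ is feasible and keeps $\min\{p,q\}\le\theta$ on the levels beyond $i$. It lowers $\min\{p_i,q_i\}$ by $\theta/2$ and leaves the levels before $i$ unchanged. If all minima were at most $2\theta$, two steps per level suffice.

(b) On each level, at most one multiplier exceeds $\theta$. So $[l_{i-1},u_{i-1}]$ is $[l_i+h_i,u_i+h_i]$, or its negative, or $[-(u_i+h_i),u_i+h_i]$. Thus $l_0\le u_0$.

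Let $e_i=2(k-i)\theta+h_k$. We show by backward induction that $u_i\le\pi_i(g_i)+e_i$ and $l_i\ge\pi_i(g_i)-e_i$. This is clear for $i=k$. For $i\ge1$, we have $g_i\ge-h_i$, and therefore

$$\pi_i(g_i)+h_i=\pi_{i-1}(p_i+q_i).$$

If $q_i\le\theta$, then $p_i+q_i\le g_{i-1}+2\theta$ by (3), so

$$u_{i-1}\le\pi_{i-1}(p_i+q_i)+e_i\le\pi_{i-1}(g_{i-1})+e_{i-1}.$$

If $q_i>\theta$, we use $-p_i-q_i\le g_{i-1}$ to obtain

$$u_{i-1}\le\pi_{i-1}(-p_i-q_i)+e_i\le\pi_{i-1}(g_{i-1})+e_i.$$

The lower bound is symmetric.

(c) Since $g_i\ge|g_{i-1}|-h_i$, we have $g_i\ge|g_0|-1\ge|g_0|/2>\theta$ for all $i\ge1$. By (3), the larger multiplier on each level is at least $|g_0|/2$, and for $i\ge2$ it is $p_i$. Its partner is at most $\theta$ because the mirror is clean. Substituting into (4) gives the claim. □

We call the iterations from part (a) *cleaning steps*.

### 3.3 Propagation in the Equations

For $w\in\mathbb R^m$, *row $w$* is the equation $(B^Tw)^T\xi=d^Tw$, whose cause vector is $w$. The original equations are the rows given by the standard-basis vectors $e^1,\dots,e^m$.

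Suppose all mirrors are clean, so that (4) confines $\xi$ to a non-empty box. On this box, the left-hand side of row $w$ ranges over an interval. The *violation* $v(w)$ is the distance from $d^Tw$ to that interval. If $v(w)>0$, bounds propagation on the row finds a contradiction.

In that case, replace $w$ by $-w$ if necessary, so that the interval lies above $d^Tw$. The certificate is $w$ plus, for each $j$, $|(B^Tw)_j|$ times the cause vector of one bound on $\xi_j$. This is the lower bound if $(B^Tw)_j>0$ and the upper bound otherwise.

A *row step* of size $\alpha$ moves along this certificate. It changes $y$ to $y+\alpha w$ and lowers the dual objective by $\alpha v(w)$. For $\theta<1$, property (∗) and Proposition 1(c) show that the step is feasible and keeps all mirrors clean, provided that each $j$ satisfies

$$\alpha|(B^Tw)_j|\le\theta,\quad\text{or its mirror is saturated and}\quad\alpha|(B^Tw)_j|\le|g_0|/2.\tag{5}$$

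## 4. Fixed Points of the Mirrored Program

In this section, we use (2) with

$$B=A,\qquad d=\rho b,\qquad f=\lambda c,\qquad\text{where }\rho=1-h_k\text{ and }\lambda>0.\tag{6}$$

The map $x=\xi/\rho$ projects its feasible set exactly onto that of (1). Taking $\lambda$ large makes the auxiliary part of the objective arbitrarily small in comparison, without changing the constraints.

Define the *relative residual* of $x$ as $\max_i|a_i^Tx-b_i|/\|a_i\|_1$. A number $\delta\in(0,1]$ is a *margin* of $(A,b)$ if every face of $[-1,1]^n$ that contains a point of relative residual less than $\delta$ also contains a solution of $Ax=b$. A margin exists by compactness.

**Theorem 1.** *Let $(y,p,q)$ be a $\theta$-fixed point of program (2) with data (6). Put $r=\lambda c-A^Ty$, $\hat x_j=\pi(r_j)$ and $\tau=2k\theta+2^{1-k}$.*

*(a) The point $\hat x$ has relative residual at most $\tau$. For program (1) with $b$ replaced by $A\hat x$, the pair $(\hat x,y/\lambda)$ has duality gap at most $n/(4\lambda)$.*

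*(b) If $\tau$ is less than a margin of $(A,b)$, then $U(y/\lambda)\le\mathrm{OPT}+2n/\lambda$.*

*Proof.* By Proposition 1(a), all mirrors are clean. No original row is violated, so Proposition 1(b) gives $|a_i^T\hat x-\rho b_i|\le(2k\theta+h_k)\|a_i\|_1$. Feasibility of (1) implies $|b_i|\le\|a_i\|_1$, and the bound on the residual follows. The duality gap in (a) equals $\sum_j(|r_j|-r_j\pi(r_j))/\lambda$, which is at most $n/(4\lambda)$.

For (b), consider the face of the cube on which $x_j=\operatorname{sign}r_j$ whenever $|r_j|\ge1$. It contains $\hat x$, so it contains a feasible point $x$. Then

$$\lambda\big(U(y/\lambda)-c^Tx\big)=\sum_j(|r_j|-r_jx_j)\le2n.\qquad\square$$

**Remark 1.** *If $A$ and $b$ are integer and all subdeterminants of $A$ are at most $\Delta_A$ in absolute value, then $\delta=1/(\Delta_A\sum_i\|a_i\|_1)$ is a margin. To see this, let $\Phi$ be a face without a solution. Then $\min_{x\in\Phi}w^T(Ax-b)>0$ for some $w$. This function of $w$ is linear on each of the pointed cones cut out by the hyperplanes $A_j^Tw=0$, so we may take $w$ on an extreme ray. By Cramer's rule, it can be chosen integer with $\|w\|_\infty\le\Delta_A$. The minimum is then at least $1$, so every point of $\Phi$ has relative residual at least $\delta$.*

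*Thus a depth polynomial in the encoding length of $A$ suffices for part (b) with $\theta=0$, for all $c$ and $\lambda$ simultaneously.*

Doubling $\lambda$ repeatedly, as in cost scaling, gives a first bound on the number of iterations.

**Corollary 1.** *Given a margin $\delta$ and $\varepsilon\in(0,1]$, let $k=\lceil\log_2(8/\delta)\rceil$. Row steps on the original rows, combined with cost scaling, find a bound $U\le\mathrm{OPT}+\varepsilon$ in*

$$O\big(nk^2\delta^{-2}\log(2n(1+\|c\|_1)/\varepsilon)\big)$$

*iterations. Besides the input, $O(nk)$ numbers are stored.*

*Proof.* Fix $\theta=\delta/(8k)$. Start with $y=0$, $\lambda=1/(1+\|c\|_1)$ and folded multipliers. While some original row has $v(e^i)\ge\theta\|a_i\|_1$, make a row step of size $\theta/\|a_i\|_1$. It satisfies (5) and lowers the dual objective by at least $\theta^2$.

When no such row remains, $\hat x$ has relative residual at most $\tau+\theta<\delta$. The proof of Theorem 1(b) then gives $U(y/\lambda)\le\mathrm{OPT}+2n/\lambda$. If $\lambda<2n/\varepsilon$, double both $\lambda$ and $y$, fold the multipliers again, and repeat.

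Each value of $\lambda$ thus starts with $U(y/\lambda)\le\mathrm{OPT}+4n/\lambda$. Folded multipliers satisfy $p_i+q_i=|g_{i-1}|\le|g_0|+1$, so the dual objective starts at no more than

$$\rho\lambda U(y/\lambda)+n\le\rho\lambda\,\mathrm{OPT}+5n.$$

By weak duality, using $t_i=h_i-h_k$, it never falls below $\rho\lambda\,\mathrm{OPT}-n$. Hence there are at most $6n/\theta^2$ iterations for each $\lambda$. □

For totally unimodular $A$ and integer $b$, Remark 1 lets us take $1/\delta$ equal to the number of non-zeros of $A$. The number of iterations is then polynomial and $k$ is logarithmic. This covers the assignment problem.

## 5. Learning

In general, the margin is exponentially small. We now remove the dependence on it.

Let $A,b,c$ be integer and $\varepsilon\in(0,1]$. Let $\Delta$ bound the absolute values of all subdeterminants of $A$ with the row $c^T$ appended. Hadamard's inequality provides such a $\Delta$ with $\log\Delta$ polynomial in the input length. Let $M$ be the least power of two with $M\ge2^{11}n\Delta/\varepsilon$, and put

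$$L=4\log_2M,\qquad k=12\log_2M,\qquad K=9k,\qquad T=4608\,nm^2K^2.$$

Let $\theta_0$ be the largest power of two not exceeding $1/(16mT)$. These choices give $L,K\le M$ and $\theta_0\ge M^{-6}$.

We have $\|c\|_1\le n\Delta$ and $\|a_i\|_1\le n\Delta$. Cramer's rule, applied to a basis of $A$, gives

$$\|w\|_1\le m^2\Delta\|A^Tw\|_\infty\le M^2\|A^Tw\|_\infty\qquad\forall w\in\mathbb R^m.\tag{7}$$

### 5.1 Splitting the Variables

We substitute $x_j=\sum_{s=1}^L2^{-s}\xi_{js}$ and give each $\xi_{js}$ a mirror of depth $k$. Precisely, we use (2) with columns and data

$$B_{js}=2^{-s}A_j,\qquad f_{js}=2^{-s}\lambda c_j,\qquad d=(1-1/M)\,b,\tag{8}$$

where $1/M\le\lambda\le M^2$. If $A$ has $Z$ non-zeros, this program has $O(Z\log M+n\log^2M)$ non-zeros. Writing again $r=\lambda c-A^Ty$, the mirror of $\xi_{js}$ has $g_0=2^{-s}r_j$.

Let $H$ be the function with $H(0)=0$ and $H'=\pi$. It is convex and satisfies $|z|-\frac12\le H(z)\le|z|$. We measure progress by

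$$F(y)=d^Ty+\sum_j\varphi(r_j),\qquad\text{where }\varphi(z)=\sum_{s=1}^LH(2^{-s}z).$$

Its gradient is

$$\nabla F(y)=d-A\hat x,\qquad\text{where }\hat x_j=\varphi'(r_j)=\sum_s2^{-s}\pi(2^{-s}r_j)\in[-1,1].\tag{9}$$

Except at finitely many points, $\varphi''(z)$ is the sum of $4^{-s}$ over those $s\in\{1,\dots,L\}$ with $2^s>|z|$. With $\sigma(z)=\max\{1,|z|\}$, this gives

$$\varphi''(z)\le\frac{4}{3\sigma(z)^2},\qquad\text{and}\qquad\varphi''(z)\ge\frac1{4\sigma(z)^2}\quad\text{if }|z|<M^4.\tag{10}$$

Accordingly, we write $\sigma_j=\sigma(r_j)$ and measure rows in the norm

$$\|w\|_y=\sum_j|A_j^Tw|/\sigma_j.$$

To relate $F$ to the bound $U$, define

$$G(y)=d^Ty+(1-M^{-4})\|r\|_1=(1-1/M)\,\lambda U(y/\lambda)+(1/M-M^{-4})\|r\|_1.\tag{11}$$

The bounds on $H$ imply

$$F\le G\le F+nL/2.\tag{12}$$

**Proposition 2.** *The function $F$ attains its minimum. Every point of the convex set $Y=\{y\mid F(y)\le\min F+2nL\}$ satisfies $\|r\|_1\le M^4/4$.*

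*Proof.* Since $U\ge\mathrm{OPT}\ge-\|c\|_1$, equation (11) gives $G(y)\ge-\lambda\|c\|_1+\|r\|_1/(2M)$. By (7) and (12), the sublevel sets of $F$ are bounded. For $y\in Y$, we have $G(y)\le F(0)+3nL\le\lambda\|c\|_1+3nL$. Hence

$$\|r\|_1\le2M(2M^2n\Delta+3nL)\le M^4/4.\qquad\square$$

### 5.2 Final Algorithm

Algorithm 1 keeps a set $W$ of rows. Each *stage* uses one value of $\lambda$, and each *phase* uses one threshold $\theta$. A phase is *long* if it makes $T$ row steps. The row learned on line 8 is the weighted sum of the rows that were in conflict during a long phase.

> **inputs:** program (1) with integer data, bound $\Delta$, accuracy $\varepsilon$
>
> 1. Set $y:=0$ and $\lambda:=1/M$.
> 2. **repeat** (a stage)
> 3. &emsp;Fold the multipliers. Set $W:=\{e^1,\dots,e^m\}$ and $\theta:=\theta_0$.
> 4. &emsp;**while** $\theta\ge M^{-8}$ (a phase)
> 5. &emsp;&emsp;Make cleaning steps until all mirrors are clean. Set $y^0:=y$.
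> 6. &emsp;&emsp;While some $w\in W$ has $v(w)\ge2K\theta\|w\|_y$, but at most $T$ times, make a row step on any such $w$. Its size is the power of two $\alpha$ with $\theta/4<\alpha\|w\|_y\le\theta/2$.
> 7. &emsp;&emsp;**if** the phase was not long **then** set $\theta:=\theta/2$.
> 8. &emsp;&emsp;**else if** $\theta<\theta_0$ **then** add $y-y^0$ to $W$ and set $\theta:=\theta_0$. (Learn and restart.)
> 9. &emsp;&emsp;**else** set $W:=\{e^1,\dots,e^m\}$. (Forget.)
> 10. &emsp;**if** $\lambda=M^2$ **then return** $y/\lambda$ and the point $\hat x$ from (9).
> 11. &emsp;Set $\lambda:=2\lambda$ and $y:=2y$.

Algorithm 1: Bounds propagation with learning, applied to program (2) with data (8).

**Theorem 2.** *Let (1) be feasible, with integer data and $\operatorname{rank}A=m$. Algorithm 1 stops after $O(n^3m^7\log^8M)$ iterations and never stores more than $7m\log_2M$ learned rows. It returns $\bar y\in\mathbb R^m$ and $\hat x\in[-1,1]^n$ such that*

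$$U(\bar y)\le\mathrm{OPT}+\varepsilon,\qquad\|A\hat x-b\|_\infty\le\varepsilon,\qquad c^T\hat x\ge\mathrm{OPT}-\varepsilon.$$

*Its bit complexity is polynomial in $n$, $\log\Delta$ and $\log(1/\varepsilon)$.*

The denominator of $\mathrm{OPT}$ is at most $\Delta$. For $\varepsilon<1/(2\Delta^2)$, continued fractions therefore recover $\mathrm{OPT}$ exactly. If the algorithm is interrupted earlier, $U(y/\lambda)$ is still a valid bound.

We prove the theorem after analyzing row steps and learned rows separately.

### 5.3 Effect of a Row Step

**Proposition 3.** *Let $y\in Y$ and $M^{-8}\le\theta\le\theta_0$. Let all mirrors be clean and let $w\ne0$.*

*(a) If $v(w)<2K\theta\|w\|_y$, then $|\nabla F(y)^Tw|\le3K\theta\|w\|_y$.*

*(b) Otherwise, the row step on line 6 is feasible and keeps the mirrors clean. It changes each $\ln\sigma_j$ by at most $\theta$ and lowers $F$ by at least $\theta^2$.*

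*Proof.* Fix $j$. If the mirror of $\xi_{js}$ is not saturated, then $2^{-s}\le2/\sigma_j$. The weights $2^{-s}$ of these mirrors thus sum to at most $4/\sigma_j$. By Proposition 1(b), their derived bounds are within $(2k+1)\theta$ of $\pi(2^{-s}r_j)$. For saturated mirrors, Proposition 1(c) gives the error $h_k=M^{-12}$, which is at most $\theta/\sigma_j$ by Proposition 2.

The errors, weighted by $2^{-s}$, therefore sum to at most $(8k+5)\theta/\sigma_j\le K\theta/\sigma_j$. Consequently, both ends of the interval computed for row $w$ are within $K\theta\|w\|_y$ of $w^TA\hat x$. By (9), this proves (a). In case (b), with $w$ oriented as in Section 3.3, it gives

$$\nabla F(y)^Tw\le-K\theta\|w\|_y.$$

The step changes $r_j$ by $\alpha|A_j^Tw|\le\theta\sigma_j/2$. Multiplied by $2^{-s}$, this is at most $\theta$ for an unsaturated mirror and at most $|g_0|/2$ for a saturated one. So (5) holds. Along the step, $\sigma_j$ changes by a factor between $1-\theta/2$ and $1+\theta/2$, which proves the claim about $\ln\sigma_j$.

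By (10), we also have $\varphi''\le6/\sigma_j^2$ along the step. Hence

$$F(y+\alpha w)-F(y)\le-K\theta\,\alpha\|w\|_y+3\alpha^2\|w\|_y^2\le-\tfrac14K\theta^2+\tfrac34\theta^2\le-\theta^2.\qquad\square$$

In particular, a stage that starts in $Y$ stays in $Y$.

### 5.4 Effect of a Learned Row

We measure how well the stored rows represent all possible rows by

$$\omega(W,y)=\frac{\operatorname{vol}\operatorname{conv}\{\pm w/\|w\|_y\mid w\in W\}}{\operatorname{vol}\{w\mid\|w\|_y\le1\}}.$$

For $y\in Y$ and $W\supseteq\{e^1,\dots,e^m\}$, we have

$$M^{-7m}\le\omega(W,y)\le1.\tag{13}$$

The upper bound follows from inclusion. For the lower bound, $\|e^i\|_y\le M$, so the convex hull contains the $\ell_1$-ball of radius $1/M$. By Proposition 2 and (7), the set in the denominator lies in the $\ell_1$-ball of radius $M^6$.

The next proposition is the central step. It shows that a long phase always reveals a row far outside this convex hull.

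**Proposition 4.** *Suppose a stage starts in $Y$ and line 8 adds the row $z=y-y^0$ to $W$. Then*

$$\omega(W\cup\{z\},y^0)\ge4\,\omega(W,y^0).$$

*Proof.* All norms and all $\sigma_j$ in this proof are taken at $y^0$. Since $\theta<\theta_0$, the preceding phase had threshold $2\theta$, was not long, and ended at $y^0$. By Proposition 3(a), the linear function

$$\psi(w)=-\nabla F(y^0)^Tw/(6K\theta)$$

satisfies $|\psi|\le1$ on $C=\operatorname{conv}\{\pm w/\|w\|\mid w\in W\}$.

During the current phase, $\ln\sigma_j$ changed by at most $T\theta\le1/16$. By convexity of $\sigma$, we have $\sigma(r_j)\le2\sigma_j$ on the segment from $y^0$ to $y$. This segment lies in $Y$, so (10) gives $\varphi''\ge1/(16\sigma_j^2)$ on it. Together with the Cauchy–Schwarz inequality, this yields

$$F(y)\ge F(y^0)+\nabla F(y^0)^Tz+\frac{\|z\|^2}{32n}.$$

On the other hand, $F(y)\le F(y^0)-T\theta^2$ by Proposition 3(b). In particular, $z\ne0$. Combining the two inequalities,

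$$-\nabla F(y^0)^Tz\ \ge\ T\theta^2+\frac{\|z\|^2}{32n}\ \ge\ 2\theta\|z\|\sqrt{\frac T{32n}}\ =\ 24mK\theta\|z\|.$$

That is, $\psi(z/\|z\|)\ge4m$.

Let $V$ be the $(m-1)$-dimensional volume of the section $C\cap\{\psi=0\}$. Let $\eta$ be the Euclidean distance between the hyperplanes $\psi=0$ and $\psi=1$. By Brunn's theorem, the central section of the symmetric convex body $C$ is the largest of its parallel sections. So $\operatorname{vol}C\le2\eta V$.

The new convex hull contains the two cones over this section with apexes $\pm z/\|z\|$. Their total volume is at least $2\cdot4m\eta\cdot V/m=8\eta V$. □

### 5.5 Proof of Theorem 2

*Length of a stage.* Assume the stage starts in $Y$. Divide it into *runs*, a new run beginning with each phase at threshold $\theta_0$. A run ends by learning, by forgetting, or with the stage. It contains at most one phase per threshold, hence $O(\log M)$ phases.

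By Proposition 3(b), the total variation of each $\ln\sigma_j$ during a run is at most $2T\theta_0\le1/(8m)$. If the norm changes by a factor of at most $e^\beta$ in either direction, each of the two volumes in $\omega$ changes by a factor of at most $e^{m\beta}$. The movement of $y$ during a run therefore lowers $\omega$ by a factor of at most $e^{1/4}<2$.

By Proposition 4, a run that ends by learning thus at least doubles $\omega(W,y)$. By (13), there are at most $7m\log_2M$ consecutive such runs. This also proves the bound on the number of stored rows.

A run that ends by forgetting lowers $F$ by at least $T\theta_0^2$. The number of these runs is therefore at most $2nL/(T\theta_0^2)=O(nLm^2T)$. Altogether, the stage has $O(nm^3T\log^2M)$ runs.

*End of a stage.* The last phase has threshold $M^{-8}$ and is not long. Proposition 3(a), applied to the original rows, gives

$$\|\nabla F(y)\|_\infty\le3KM^{-8}n\Delta\le M^{-6}.\tag{14}$$

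By Proposition 2 and (7), $y$ is within $\ell_1$-distance $M^6$ of a minimizer of $F$. Convexity gives $F(y)\le\min F+1$. By (12),

$$G(y)\le\min G+nL/2+1.\tag{15}$$

*Every stage starts in $Y$.* In the first stage, $\lambda\|c\|_1\le1$. So $F(0)\le1$ and $\min F\ge-1-nL/2$, which shows $0\in Y$. Doubling $\lambda$ and $y$ doubles both $G(y)$ and $\min G$. By (12) and (15), each later stage starts with

$$F(y)\le\min F+3nL/2+2\le\min F+2nL.$$

*Number of iterations.* Each phase starts with mirrors that are clean at threshold $2\theta$. It therefore makes at most $2knL=O(T)$ cleaning steps and at most $T$ row steps. There are $O(\log M)$ stages, so the total is

$$O(nm^3T^2\log^4M)=O(n^3m^7\log^8M).$$

*Accuracy.* The function $U$ has a minimizer $y^*$ with $A_j^Ty^*=c_j$ for all columns of some basis. By Cramer's rule, $\|c-A^Ty^*\|_1\le n\Delta$. In the last stage, $\lambda=M^2$. Comparing $G(y)$ with $G(\lambda y^*)$ by (11) and (15), we obtain

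$$(1-1/M)\big(U(y/\lambda)-\mathrm{OPT}\big)\le n\Delta/M+nL/M^2.$$

Hence $U(\bar y)\le\mathrm{OPT}+\varepsilon$. By (9) and (14), $\|A\hat x-b\|_\infty\le n\Delta/M+M^{-6}\le\varepsilon$.

Next, $\|A^Ty\|_\infty\le\lambda\|c\|_1+\|r\|_1\le M^4$, so $\|y\|_1\le M^6$ by (7). Convexity and $\varphi(0)=0$ give $r_j\hat x_j\ge\varphi(r_j)$. Therefore

$$\lambda c^T\hat x=r^T\hat x+y^TA\hat x\ge F(y)-y^T\nabla F(y)\ge(1-1/M)\lambda\,\mathrm{OPT}-nL/2-1.$$

Dividing by $\lambda$ and using $|\mathrm{OPT}|\le n\Delta$ gives $c^T\hat x\ge\mathrm{OPT}-\varepsilon$.

*Size of the numbers.* The vector $y$, the stored rows and the multipliers consist of dyadic rationals. The entries of $y$ and of the rows have magnitude $M^{O(1)}$ by Proposition 2 and (7). The same holds for the multipliers, since $p_i+q_i\le|g_{i-1}|+4\theta_0$ at all times.

Every step size is a power of two and at least $M^{-O(1)}$. Hence an iteration, or a folding, increases the largest number $\beta$ of fractional binary digits by $O(\log M)$, and $\beta$ stays polynomial. Step sizes are at most $M^42^\beta$, because $A^Tw\ne0$ for $w\in W$. Finally, each norm $\|w\|_y$ is a sum of $n$ quotients of such numbers and is used only in comparisons. Each iteration thus takes polynomial time. □

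### 5.6 The Algorithm Without Learning

Learning cannot be omitted from Algorithm 1, even for two equations.

**Example 2.** *Remove the limit of $T$ row steps, so that no phase is declared long and nothing is learned. For an integer $N\ge2$, let*

$$A=2\begin{pmatrix}N&N+1\\N-1&N\end{pmatrix},\qquad b=\begin{pmatrix}-1\\-1\end{pmatrix},\qquad c=0,$$

*with $\Delta=2N+2$ and $\varepsilon=1$. The only feasible point is $x^*=(\frac12,-\frac12)$.*

*Here $b^Ty=-r^Tx^*$, so (12) gives $F(y)\ge\|r\|_1/4-L$. Since $F(y)\le F(0)=0$ during the first stage, we have $\|r\|_1\le4L$. Each row step therefore changes $y_1$ by $O(L/N)$.*

*At the end of the stage, (14) forces $\hat x_1\ge\frac13$ and $\hat x_2\le-\frac13$. As $\varphi'(z)$ has the sign of $z$ and $|\varphi'(z)|\le|z|/3$, this implies $r_1\ge1$ and $r_2\le-1$. Then*

$$-2y_1=Nr_1-(N-1)r_2\ge2N-1.$$

*The stage thus takes $\Omega(N^2/\log N)$ iterations, which is exponential in the input length.*

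**Remark 2.** *For a feasibility problem, where $c=0$, the first stage already yields (14) and hence $\|A\hat x-b\|_\infty\le\varepsilon$. In that case no cost scaling is needed. The algorithm works on one fixed linear program, and every change of the dual solution after initialization is a step along a certificate found by bounds propagation.*

## 6. Conclusion

We have shown that propagation on complementary slackness conditions can solve general linear programs in polynomial time. Mirrors make all fixed points nearly optimal without making propagation refutation complete. Splitting the variables and learning from long phases then remove the dependence on the margin. Whether a program propagates well thus depends on its formulation, and every feasible program with bounded variables has a formulation in which it does.

The results have limits. The reformulation perturbs the objective, and the running time is proved for a particular propagation order, tolerance and step size. The polynomial in Theorem 2 is far worse than those of interior point methods, and we have not tested the algorithm experimentally. Learned rows may be dense, so Theorem 2 gives up the linear space complexity that motivated the original scheme. Corollary 1 nearly retains it, at the price of depending on the margin. It remains open whether a polylogarithmic number of learned rows suffices for polynomial time on all linear programs.
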